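\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\KL}[2]{\mathrm{KL}(#1|#2)}
\newcommand{\argmax}{\mathop{\mathrm{arg\,max}}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Square-Root Proof of the Robust Sublinear Rate\\ for Iterative KL Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating Kullback--Leibler (KL) projections solve entropically regularized linear programs with two blocks of constraints. A theorem of Peyr\'e bounds their dual gap after $k$ sweeps by $8X_\gamma U_\gamma^2\norm{A}_{1\to1}^2/(\gamma k)$, where $\gamma$ is the regularization parameter, $X_\gamma$ bounds the primal mass and $U_\gamma$ bounds the dual iterates in a quotient seminorm. We give a one-page proof, under the same hypotheses and with $6$ in place of $8$. It works with the square roots of the primal iterates, and it uses the fact that two consecutive residuals lie in different blocks, so that one application of Cauchy--Schwarz controls both. The only estimate needed on the exponential is $e^s\ge1+s$. The proof involves neither Pinsker's inequality nor any identity for the KL divergence, and the projections may change the total mass arbitrarily within a sweep.
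\end{abstract}

\section{Introduction}

Sinkhorn's algorithm~\citep{Cuturi13} and its many relatives~\citep{Benamou15} approximate a linear program by adding an entropy and then enforcing one group of constraints at a time. A good approximation requires a small regularization parameter $\gamma$, so a convergence rate is useful for this purpose only if it depends mildly on $1/\gamma$. The main theorem of \citet[Theorem~3.1]{Peyre26} provides such a ``robust'' rate for any split of the constraints into two blocks. This paper gives a more elementary proof of it.

\paragraph{Entropic linear programs with two blocks.}
Let $A=(A_1;A_2)\in\RR^{m\times d}$ and $b=(b_1;b_2)\in\RR^m$ be split into blocks of $m_1$ and $m_2$ rows. Our standing assumption is that $A\bar x=b$ for some $\bar x\in\RR^d_{++}$. Given a cost $C\in\RR^d$, a reference $z\in\RR^d_{++}$ and $\gamma>0$, the problem is
\begin{equation}\label{eq:primal}\tag{$\mathcal P_\gamma$}
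  \min_{x\ge0,\ Ax=b}\ \dotp{C}{x}+\gamma\,\KL{x}{z},
  \qquad
  \KL{x}{z}\eqdef\sum_{i=1}^d\Bigl(x_i\log\frac{x_i}{z_i}-x_i+z_i\Bigr).
\end{equation}
Setting $\gamma=0$ gives the underlying linear program $(\mathcal P_0)$. The method of \citet{Bregman67} solves \eqref{eq:primal} by KL projection onto $\{A_1x=b_1\}$ and $\{A_2x=b_2\}$ in turn, which amounts to alternating maximization of the dual objective.

\paragraph{Alternating minimization.}
For convex objectives with Lipschitz partial gradients, $O(1/k)$ rates were proved by \citet{BeckTetruashvili13} and \citet{Beck15}. \citet{Both19} treats general norms and makes both half-steps contribute to the rate. We borrow from this literature the final step of our proof, which sums the increments of the reciprocal gap. The theorems themselves do not apply directly, because the dual of \eqref{eq:primal} has unbounded curvature. See \citet{Podlipnova26} for a treatment of that difficulty for an accelerated randomized method.

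\paragraph{Robust rates for Sinkhorn-type methods.}
For optimal transport, \citet{Altschuler17} identify the progress of one step with a KL divergence and bound it below by Pinsker's inequality. \citet{Dvurechensky18} add a bound on the dual gap by the marginal residual, which yields a rate $O(1/(\gamma k))$. \citet{Peyre26} extends this scheme to general $A$ by introducing a block-quotient seminorm; we know of no other proof at that level of generality. It passes through the Pythagorean identity, an expression of the dual increment as a KL divergence, and a rescaled Pinsker inequality, which is itself derived from the variational formula for entropy and Hoeffding's lemma.

This route is tailored to iterates of equal mass, whereas general projections change the mass. Already for barycenters, \citet{Kroshnin19} need a separate refinement of the arithmetic--geometric mean inequality for the step that does so.

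\paragraph{Square roots and the Hellinger distance.}
The Hellinger distance $\norm{\sqrt p-\sqrt q}_2$ classically sits between $\ell^1$ and KL~\citep[Section~2.4]{Tsybakov09}. Parts (i) and (ii) of our Lemma~\ref{lem:sqrt} are these two comparisons, written in dual variables. \citet{AltschulerParrilo20} use the same distance to measure the progress of Osborne's matrix balancing algorithm, which is the closest precedent for its role here. Part (iii) of the lemma is the H\"older step of \citet{Peyre26}.

\paragraph{Contributions.}
Theorem~\ref{thm:rate} recovers the robust rate, with a smaller constant, from $e^s\ge1+s$ and the Cauchy--Schwarz and H\"older inequalities. The new ingredient is to estimate two consecutive residuals together. They have disjoint supports, so the sum of their $\ell^1$ norms is the $\ell^1$ norm of their difference. This gains a factor of four in the bound on their product, which pays both for abandoning Pinsker's sharp inequality and for the variation of the mass.

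The argument also dispenses with three properties that the original proof uses but that are not among the hypotheses of the theorem: equal masses for consecutive iterates, the mass bound at half-steps, and $A_2x^{(0)}=b_2$. Remark~\ref{rem:mass} shows that the first two can fail by an arbitrarily large factor. The complete proof is Appendix~\ref{app:rate}, which relies on no outside result. Theorem~\ref{thm:lp} records the consequence for the linear program.

\section{KL Projections in Dual Variables}
\label{sec:dual}

This section fixes the dual objective and the iteration to which the rate refers.

\paragraph{Dual objective.}
For $u=(u_1,u_2)\in\RR^{m_1}\times\RR^{m_2}$, set
\[
  x(u)_i\eqdef z_i\,e^{((A^\top u)_i-C_i)/\gamma},
  \qquad
  F_\gamma(u)\eqdef\dotp{b}{u}+\gamma\norm{z}_1-\gamma\norm{x(u)}_1,
  \qquad\text{so that}\quad
  \nabla F_\gamma(u)=b-Ax(u).
\]
In terms of $\xi=A^\top u$, the relation $b=A\bar x$ gives
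\begin{equation}\label{eq:coercive}
  F_\gamma(u)=\gamma\norm{z}_1+\sum_{i=1}^d\bigl(\bar x_i\xi_i-\gamma z_ie^{(\xi_i-C_i)/\gamma}\bigr).
\end{equation}
The right-hand side tends to $-\infty$ as $\norm{\xi}_\infty\to\infty$. Hence $F_\gamma$ attains its maximum on every affine subspace of $\RR^m$. We write $F_\gamma^\star$ for its global maximum.

\paragraph{Alternating maximization.}
Starting from any $u^{(0)}$, choose for $k\ge0$
\begin{equation}\label{eq:iter}
  u_1^{(k+1)}\in\argmax_{u_1}F_\gamma(u_1,u_2^{(k)}),
  \qquad
  u_2^{(k+1)}\in\argmax_{u_2}F_\gamma(u_1^{(k+1)},u_2).
\end{equation}
The half-steps are $u^{(k+1/2)}\eqdef(u_1^{(k+1)},u_2^{(k)})$, and $x^{(t)}\eqdef x(u^{(t)})$ for integer or half-integer $t$. The vectors $x^{(t)}$ are the successive KL projections of $x^{(0)}$, although we never use this interpretation. What we use is that the gradient vanishes on the block that has just been updated.

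\section{Dual convergence rate}
\label{sec:rate}

We now state the rate and its consequence for $(\mathcal P_0)$. Dual variables are measured in the seminorm of \citet[Definition~3.1]{Peyre26}.

\begin{definition}[Block-quotient seminorm]
For $u=(u_1,u_2)$, let
\[
  \norm{u}_V\eqdef\max_{j\in\{1,2\}}\ \inf_{h\in\ker(A^\top)}\norm{u_j+h_j}_\infty .
\]
\end{definition}

We also write $\norm{A}_{1\to1}\eqdef\max_j\sum_i|A_{i,j}|$ for the operator norm of $A$ from $\ell^1$ to $\ell^1$.

\begin{theorem}[Robust dual rate]\label{thm:rate}
Suppose that the iterates \eqref{eq:iter} satisfy $\norm{u^{(k)}}_V\le U_\gamma$ and $\norm{x^{(k)}}_1\le X_\gamma$ for all integers $k\ge0$. Then, for every integer $k\ge1$, the gap $\Delta_k\eqdef F_\gamma^\star-F_\gamma(u^{(k)})$ satisfies
\[
  0\le\Delta_k
  \le\frac{12\,X_\gamma U_\gamma^2\norm{A}_{1\to1}^2}{\gamma\,(2k+1)}
  \le\frac{6\,X_\gamma U_\gamma^2\norm{A}_{1\to1}^2}{\gamma\,k}.
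\]
\end{theorem}

\paragraph{Proof sketch.}
Let $\delta$ be the Euclidean distance travelled by $\sqrt x$ in one half-step, and let $\Delta,\Delta'$ be the gaps before and after it. The inequality $e^s\ge1+s$ gives $\gamma\delta^2\le\Delta-\Delta'$. The residuals $b-Ax$ before and after the half-step lie in different blocks, and Cauchy--Schwarz then bounds the product of their norms by $3X_\gamma\norm{A}_{1\to1}^2\delta^2$. Each gap is at most $2U_\gamma$ times the norm of its residual. Thus $\Delta\Delta'$ is at most a constant times $\Delta-\Delta'$, which says that the reciprocal gap grows by a fixed amount at every half-step. Appendix~\ref{app:rate} contains the details.

\paragraph{Approximating the linear program.}
Combining the rate with the usual estimate of the entropic bias gives the iteration count of \citet[Theorem~3.2]{Peyre26}, again with a smaller constant. As in the proof given there, we take $d\ge3$ and a uniform reference.

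\begin{theorem}[Sweeps needed for accuracy $\epsilon$]\label{thm:lp}
Let $d\ge3$, and suppose that $(\mathcal P_0)$ has value $F_0^\star$ and a solution $x_0^\star$ of mass at most $X_0^\star$, where $X_0^\star>0$. Given $\epsilon>0$, take $z_i=X_0^\star/d$ for all $i$ and $\gamma=\epsilon/(2X_0^\star\log d)$. Under the hypotheses of Theorem~\ref{thm:rate}, one has $|F_0^\star-F_\gamma(u^{(k)})|\le\epsilon$ for every positive integer
\[
  k\ge 12\,X_\gamma U_\gamma^2\norm{A}_{1\to1}^2\,\frac{X_0^\star\log d}{\epsilon^2}.
\]
\end{theorem}

\paragraph{Proof sketch.}
Regularization raises the optimal value by at most $\epsilon/2$, while stopping after $k$ sweeps lowers it by at most $\epsilon$. See Appendix~\ref{app:lp}.

\section*{Conclusion}

The robust rate needs very little information geometry. The motion of $\sqrt x$ bounds the dual progress from below and two successive residuals from above, whatever happens to the total mass. Since the hypotheses are unchanged, any bounds $X_\gamma$ and $U_\gamma$ established for a particular problem can be inserted as they stand.

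\appendix

\section{Proof of the dual rate}
\label{app:rate}

Throughout this appendix we drop the subscript $\gamma$ from $F_\gamma,X_\gamma,U_\gamma$ and write
\[
  a\eqdef\norm{A}_{1\to1},\qquad K\eqdef XU^2a^2/\gamma,\qquad y(u)\eqdef\sqrt{x(u)}\quad\text{(entrywise)}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The labels (i)--(iii) refer to Lemma~\ref{lem:sqrt} below. If $a=0$ then $F$ is constant, so assume $a>0$. Fix a maximizer $u^\star$ of $F$ and let $x^\star\eqdef x(u^\star)$. For $t\in\{\frac12,1,\frac32,\dots\}$, put $t^+\eqdef t+\frac12$, $\Delta_t\eqdef F(u^\star)-F(u^{(t)})\ge0$, and
\[
  r_t\eqdef\frac{\norm{\nabla F(u^{(t)})}_1}{a},\qquad
  \delta_t\eqdef\norm{y(u^{(t^+)})-y(u^{(t)})}_2,\qquad
  \rho_t\eqdef\norm{y(u^\star)-y(u^{(t)})}_2 .
\]

\smallskip\noindent\emph{Step 1: one half-step.}
The increment $u^{(t^+)}-u^{(t)}$ lies in a single block. The gradient at $u^{(t^+)}$ vanishes on that block, and the gradient at $u^{(t)}$ vanishes on the other one. This gives
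\begin{align}
  \gamma\delta_t^2&\le\Delta_t-\Delta_{t^+},\label{eq:gain}\\
  r_t+r_{t^+}&\le\delta_t\,(2\sqrt X+\delta_t),\label{eq:pair}\\
  \Delta_t+\gamma\rho_t^2&\le a\,(U+\norm{u^\star}_V)\,r_t.\label{eq:gap}
\end{align}
Indeed, \eqref{eq:gain} is (i) for $(v,w)=(u^{(t)},u^{(t^+)})$, where the inner product is zero. Inequality \eqref{eq:pair} is (ii) for the same pair: the two gradients have disjoint supports, and one of $t,t^+$ is an integer, so that one of the two vectors $y$ has norm at most $\sqrt X$ and the other at most $\sqrt X+\delta_t$. Finally, \eqref{eq:gap} is (i) and (iii) for $(v,w)=(u^\star,u^{(t)})$. Here $\norm{u^{(t)}}_V\le U$ because each block of $u^{(t)}$ is a block of an integer iterate.

\smallskip\noindent\emph{Step 2: the optimum inherits both bounds.}
Read in order, \eqref{eq:gain}--\eqref{eq:gap} show that $\delta_t\to0$, $r_t\to0$ and $\rho_t\to0$. Hence $x^{(k)}\to x^\star$ and $\norm{x^\star}_1\le X$. Taking logarithms gives $A^\top u^{(k)}\to A^\top u^\star$, that is, $u^{(k)}\to u^\star$ modulo $\ker(A^\top)$, so $\norm{u^\star}_V\le U$. Now \eqref{eq:gap}, and (ii) with $\nabla F(u^\star)=0$, yield
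\begin{equation}\label{eq:final}
  \Delta_t\le2aUr_t-\gamma\rho_t^2\quad\text{for all }t,
  \qquad
  r_k\le\min\{2X,\ 2\sqrt X\rho_k\}\quad\text{for integers }k\ge1 .
\end{equation}
In particular, $\Delta_1\le4aU\sqrt X\rho_1-\gamma\rho_1^2\le4K$.

\smallskip\noindent\emph{Step 3: multiplying consecutive gaps.}
Let $r\le2X$ be the one of $r_t,r_{t^+}$ that has an integer index. By \eqref{eq:pair},
\[
  r_t\,r_{t^+}\le r\,(2\sqrt X\delta_t-r)+r\,\delta_t^2\le X\delta_t^2+2X\delta_t^2 .
\]
Together with \eqref{eq:final} and \eqref{eq:gain}, this gives
\begin{equation}\label{eq:product}
  \Delta_t\,\Delta_{t^+}\le4a^2U^2\cdot3X\delta_t^2\le12K\,(\Delta_t-\Delta_{t^+}).
\end{equation}
If $\Delta_k=0$ there is nothing to prove. Otherwise $K$ and all earlier gaps are positive, and \eqref{eq:product} reads $1/\Delta_{t^+}-1/\Delta_t\ge1/(12K)$ for $t<k$. Summing over the $2k-2$ half-steps from $1$ to $k$,
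\[
  \frac1{\Delta_k}\ge\frac1{4K}+\frac{2k-2}{12K}=\frac{2k+1}{12K}.\qedhere
\]
\end{proof}

It remains to check the three elementary inequalities used above.

\begin{lemma}[Square-root estimates]\label{lem:sqrt}
For all $v,w\in\RR^m$:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=2pt]
\item $F(v)-F(w)+\gamma\norm{y(v)-y(w)}_2^2\le\dotp{\nabla F(w)}{v-w}$;
\item $\norm{\nabla F(v)-\nabla F(w)}_1\le a\norm{x(v)-x(w)}_1\le a\norm{y(v)-y(w)}_2\,\bigl(\norm{y(v)}_2+\norm{y(w)}_2\bigr)$;
\item if one block of $\nabla F(w)$ is zero, then $\dotp{\nabla F(w)}{v-w}\le\norm{\nabla F(w)}_1\norm{v-w}_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s=A^\top(v-w)/(2\gamma)$, so that $y(v)_i=y(w)_i\,e^{s_i}$. Since $s_i\le e^{s_i}-1$,
\[
  \dotp{\nabla F(w)}{v-w}-F(v)+F(w)
  =\gamma\sum_i x(w)_i\,(e^{2s_i}-1-2s_i)
  \ge\gamma\sum_i x(w)_i\,(e^{s_i}-1)^2,
\]
and the last sum is $\norm{y(v)-y(w)}_2^2$.

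(ii) The gradients differ by $A(x(w)-x(v))$. Factor each $x(v)_i-x(w)_i$ as a difference of squares and apply Cauchy--Schwarz.

(iii) The vector $g=\nabla F(w)=A(\bar x-x(w))$ is orthogonal to every $h\in\ker(A^\top)$. If $g$ is supported on block $j$, then $\dotp{g}{v-w}=\dotp{g_j}{v_j-w_j+h_j}\le\norm{g}_1\norm{v_j-w_j+h_j}_\infty$. Take the infimum over $h$.
\end{proof}

\section{Entropic bias and iteration count}
\label{app:lp}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The bias estimate is that of \citet[Appendix~B]{Peyre26}, and we include its proof. For $x\ge0$ with $Ax=b$ and any $u$, expanding the definitions gives
\[
  \dotp{C}{x}+\gamma\,\KL{x}{z}=F_\gamma(u)+\gamma\,\KL{x}{x(u)}.
\]
At a maximizer $u^\star$ the vector $x(u^\star)$ is feasible, so $F_\gamma^\star$ is the value of \eqref{eq:primal}. Since $\mathrm{KL}\ge0$ and each entry of $x_0^\star$ is at most $d$ times the corresponding entry of $z$,
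\[
  0\le F_\gamma^\star-F_0^\star\le\gamma\,\KL{x_0^\star}{z}
  \le\gamma\bigl(\norm{x_0^\star}_1(\log d-1)+X_0^\star\bigr)
  \le\gamma X_0^\star\log d=\epsilon/2 .
\]
For the stated $k$, Theorem~\ref{thm:rate} gives $0\le\Delta_k\le\epsilon$. Therefore $F_\gamma(u^{(k)})-F_0^\star=(F_\gamma^\star-F_0^\star)-\Delta_k$ lies in $[-\epsilon,\epsilon/2]$.
\end{proof}

\section{Mass at the half-steps}
\label{app:mass}

The two remarks below are not needed for the theorems. They show that the hypotheses allow large masses at half-steps, and what is gained when this does not occur.

\begin{remark}[The mass bound does not extend to half-steps]\label{rem:mass}
Let $0<\eta<\frac12$, $d=2$, $\gamma=1$, $C=0$ and $u^{(0)}=0$. Take the two constraints $x_1+\eta x_2=1$ and $x_2=1$, which are satisfied by $(1-\eta,1)$, and the reference $z=(\frac12(2\eta)^{1/\eta},1)$. Each update of the first block produces $x_1<1$. Each update of the second block keeps $x_1$ and resets $x_2$ to $1$. Thus $X_\gamma=2$ is admissible, and the dual iterates are bounded by \eqref{eq:coercive} because $A$ is invertible. However, $x^{(1/2)}=(\frac12,\frac1{2\eta})$, whose mass tends to infinity as $\eta\to0$.
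\end{remark}

\begin{remark}[A better constant for bounded half-steps]
Suppose that $\norm{x^{(t)}}_1\le X_\gamma$ also holds at half-integers, as it does in balanced optimal transport. In the notation of Appendix~\ref{app:rate}, the right-hand side of \eqref{eq:pair} becomes $2\sqrt X\delta_t$. Then $r_tr_{t^+}\le X\delta_t^2$, and \eqref{eq:product} holds with $4K$ in place of $12K$. The argument of Step~2 also gives $\Delta_{1/2}\le4K$. Summing over the $2k-1$ half-steps from $\frac12$ to $k$ yields $\Delta_k\le2X_\gamma U_\gamma^2\norm{A}_{1\to1}^2/(\gamma k)$.
\end{remark}

\end{document}
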